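\documentclass[10pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\loc}{\mathrm{loc}}
\newcommand{\eps}[1]{\varepsilon[#1]}
\renewcommand{\div}{\operatorname{div}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Interior regularity and compactness for stationary sequential laminates in planar shape optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interior regularity theory is developed for the relaxed compliance problem of planar elasticity with one isotropic material and void, a single load case and no volume forces. The cost is polyconvex but not convex, and the results hold for every solution of its first order optimality conditions. The stress is locally bounded, and its excess over the threshold of full density is continuous everywhere. Weak limits of solutions are solutions, and their densities and costs converge locally. Every bounded solution in the whole plane is constant, semidefinite, or a superposition of two orthogonal families of straight layers. This classifies the blow-ups at all interior points, in particular at sharp interfaces, and shows that every periodic solution is a global minimizer of the cell problem. On open sets where the principal stresses have opposite signs and the density is bounded away from zero, the lamination direction is locally of class $H^1$.
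\end{abstract}

\section{Introduction}\label{sec:intro}
The stiffest arrangement of a limited amount of elastic material is in general a composite. In the plane it can be taken to be a twofold sequential laminate, whose density $\theta$, layer ratio $m$ and angle $\alpha$ are explicit functions of the stress $\sigma$. Geihe and Rumpf \cite{GeRu15} derived a posteriori error estimates for this model. Their adaptive computations show solid, laminated and empty regions separated by sharp interfaces. Their bounds for the weights, however, assume a displacement of class $W^{2,\infty}$, and they eliminate the angle because eigenvectors are not continuous functions of a matrix. This leaves open how regular an optimal laminate really is and which singularities it can have.

Two difficulties arise. The relaxed cost is polyconvex, but it is neither convex nor differentiable nor strictly quasiconvex. Moreover, error estimators and optimality criteria methods only see the first order optimality conditions. One therefore needs a theory for all solutions of these conditions, which we call \emph{stationary}. For general polyconvex integrands such solutions can be very irregular.

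We show that the compliance problem does admit such a theory. We consider one isotropic material and void, one load case, a fixed positive volume multiplier and no volume forces, and we work in the interior of the domain. Let $\rho=|\lambda_1|+|\lambda_2|$ be the sum of the absolute principal stresses, in units in which $\theta=\min\{\rho,1\}$. We prove the following.
\begin{itemize}
\item[-] A stationary stress is locally bounded, and $\max\{\rho,1\}$ and $(\rho-1)_+\sigma$ are continuous, with no exceptional set (Theorem~\ref{thm:cont}). Where material is present, $\max\{\rho,1\}^2$ is the size of the sensitivity of the elastic energy with respect to the density. This sensitivity drives the refinement in \cite{GeRu15}.
\item[-] A bounded stationary stress in $\R^2$ is constant, or semidefinite of one sign, or of the form $\diag(s_1(x_2),-s_2(x_1))$ in suitable axes (Theorem~\ref{thm:liouville}). All of these are minimizers, and they are the only possible blow-ups.
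\item[-] Weak limits of stationary stresses are stationary. Tensile part, compressive part, density and cost all pass to the weak limit (Theorem~\ref{thm:compact}).
\item[-] Near almost every point with $\lambda_1\lambda_2<0$ the angle satisfies a weighted difference quotient estimate. On open sets where $\lambda_1\lambda_2<0$ and $\theta$ is bounded away from zero, $e^{2i\alpha}\in H^1_\loc$ (Theorem~\ref{thm:angle}).
\end{itemize}
The stress, the strain and the density themselves can be discontinuous, even for minimizers. The main step is to show that definite and indefinite stresses, each of which is governed by a convex problem, cannot form fine mixtures.

{\it Review of related work.}
The relaxed problem goes back to Kohn and Strang \cite{KoSt86} and to Allaire and Kohn \cite{AlKo93}. See \cite{AlBoFr97,Al02} for its numerical use and \cite{GeRu15,CoGeLe15} for error estimation. Microstructures that attain the optimal bound are studied in \cite{AlAu99}, where the sign of $\det\sigma$ is already decisive. We do not assume attainment, but deduce it from stationarity. Singularities of the angle obstruct the conversion of a laminate into a classical shape \cite{PaTr08,StGrSi20}.

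For convex scalar analogues, Sobolev regularity of the flux is known \cite{CaMu02,Ca15}, and so is continuity of the gradient outside the region of degeneracy \cite{SaVe10,CoFi14}. For nonconvex vectorial problems the general theory concerns minimizers. It gives Lipschitz bounds for integrands that are regular at infinity \cite{ChEv86}, and regularity almost everywhere on the set where the integrand is strictly quasiconvex \cite{Ev86,AcFu89}. Without minimality, solutions can be nowhere $C^1$ for quasiconvex \cite{MuSv03} and even for polyconvex integrands \cite{Sz04}. The closest positive result known to us is due to Guerra and Tione \cite{GuTi24}, who prove rigidity and compactness for critical points of energies that depend only on the Jacobian. We know of no earlier result on continuity everywhere, or on the classification of blow-ups, for the compliance functional.

Several techniques are borrowed. Section~\ref{sec:solid} follows the blow-up method of \cite{Ev86,ChEv86}. The degree argument in Lemma~\ref{lem:sign} is modeled on Faraco and Sz\'ekelyhidi \cite{FaSz08}. Lemma~\ref{lem:definite} uses the Monge--Amp\`ere barrier familiar from Alexandrov's maximum principle. Lemma~\ref{lem:dq} adapts the $H^1$ estimate for stresses in plasticity due to Seregin and to Bensoussan and Frehse \cite{FuSe00,BeFr02}.

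Section~\ref{sec:basics} sets up the optimality conditions, and Section~\ref{sec:solid} treats stresses above the threshold. A maximum principle is proved in Section~\ref{sec:max} and used in Section~\ref{sec:sep} to separate definite from indefinite stresses. The latter are studied in Section~\ref{sec:shear}. Section~\ref{sec:main} contains the main theorems and Section~\ref{sec:cons} their consequences.

\section{Relaxed compliance and stationary laminates}\label{sec:basics}
For a symmetric $2\times2$ matrix $\sigma$ with eigenvalues $\lambda_1\ge\lambda_2$ we write $|\sigma|$ for the Frobenius norm, $\|\sigma\|$ for the spectral norm and $\sigma=\sigma^+-\sigma^-$ for the splitting into tensile and compressive part. The matrix $\cof\sigma=(\tr\sigma)I-\sigma$ satisfies $\cof\sigma:\cof\tau=\sigma:\tau$ and $\cof\sigma:\sigma=2\det\sigma$. We set
\[
\rho_+(\sigma)=|\lambda_1+\lambda_2|,\qquad \rho_-(\sigma)=\lambda_1-\lambda_2,\qquad
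\rho=\max\{\rho_+,\rho_-\}=|\lambda_1|+|\lambda_2| .
\]
The $\rho_\pm$ are seminorms with $\rho_\pm(\sigma)^2=|\sigma|^2\pm2\det\sigma$. The subdifferential of $\rho$ is
\[
\partial\rho(\sigma)=\{S=S^\top : \|S\|\le1,\ S:\sigma=\rho(\sigma)\},
\]
and its elements satisfy $S\sigma^\pm=\pm\sigma^\pm$. For real $t$ let $t_\pm=\max\{\pm t,0\}$. Pointwise statements on fields hold almost everywhere, and Lebesgue points are meant in the $L^2$ sense.

Let $A$ be an isotropic elasticity tensor with bulk and shear moduli $\kappa,\mu>0$. The least complementary energy of a composite of $A$ and void with density $\theta$ is
\[
A^{-1}\sigma:\sigma+c\,\frac{1-\theta}{\theta}\,\rho(\sigma)^2,\qquad c=\frac{\kappa+\mu}{4\kappa\mu}.
\]
It is attained by a twofold laminate aligned with the eigenvectors of $\sigma$ \cite{AlKo93,Al02}. We add the volume cost $l\theta$ with $l>0$ and minimize over $\theta\in[0,1]$. With stresses measured in units of $\sqrt{l/c}$ and costs in units of $l$, this gives $\theta=\min\{\rho(\sigma),1\}$ and the cost density
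\[
F(\sigma)=|\sigma|^2+2k\det\sigma+1-(1-\rho(\sigma))_+^2,\qquad k=\frac{\mu-\kappa}{\mu+\kappa}\in(-1,1).
\]
The relaxed problem on an open set $D\subset\R^2$ is to minimize $\int_DF(\sigma)$ among divergence free stresses with prescribed surface loads. We write
\[
\gamma=\max\{\rho(\sigma),1\}.
\]
For $\theta>0$ the derivative of the elastic energy with respect to $\theta$ is $-\rho^2/\theta^2=-\gamma^2$.

A symmetric field $e\in L^2_\loc$ is \emph{compatible} if $\div\div\cof e=0$. On a convex set this means that $e=\eps{u}=\frac12(\nabla u+\nabla u^\top)$ for some $u\in H^1_\loc$. On a convex set a divergence free stress has the form $\sigma=\cof\nabla^2\phi$ with an Airy function $\phi\in H^2_\loc$. In particular $\cof\sigma$ is compatible.

Let $\sigma$ be a local minimizer with respect to the $L^2$ norm. The function $1-(1-t)_+^2$ is concave, so it lies below its tangents. Hence $\sigma$ also minimizes the continuous convex functional
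\[
\tau\mapsto\int_D|\tau|^2+2k\det\tau+2(1-\rho(\sigma))_+\,\rho(\tau)
\]
on $\sigma+\cof\nabla^2C_c^\infty(D)$. Some subgradient therefore annihilates $\cof\nabla^2C_c^\infty(D)$. In other words, there is a field $S\in\partial\rho(\sigma)$ for which the strain
\[
e=\sigma+k\cof\sigma+(1-\rho(\sigma))_+S
\]
is compatible. These are the first order optimality conditions. Passing to $P=e+(1-k)\cof\sigma$ removes the elastic constants.

\begin{definition}[Stationary stress]
A pair of symmetric fields $(\sigma,P)\in L^2_\loc(D)$ is \emph{stationary} if $\div\sigma=0$, $P$ is compatible, and $(\sigma,P)$ takes values in the closed set
\[
\Gamma=\{(\sigma,P) : P=(\tr\sigma)I+(1-\rho(\sigma))_+S\ \text{ for some }S\in\partial\rho(\sigma)\}.
\]
In this case we also call $\sigma$ stationary.
\end{definition}

No condition on inner variations is imposed. The notion is invariant under translations, rotations, the scaling $\sigma\mapsto\sigma(r\,\cdot)$ and the sign change $(\sigma,P)\mapsto(-\sigma,-P)$. Throughout we use the notation
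\[
a=\tr\sigma,\qquad E=I-P,\qquad Q=P-2\cof\sigma,\qquad
\K=\{\sigma\ge0,\ \tr\sigma\le1\}\cup\{\tr\sigma=1\}.
\]
The fields $E$ and $Q$ are compatible, and $\K\times\{I\}\subset\Gamma$.

\begin{lemma}[Pointwise relations]\label{lem:alg}
Let $(\sigma,P)\in\Gamma$.
\begin{itemize}
\item[(a)] If $|a|>1$, then $P=aI$. If $|a|\le1$, then $\|P\|\le1$. If $\rho\le1$ and $\det\sigma<0$, then $\|P\|<1$.
\item[(b)] If $|a|\le1$, then $\sigma:E\le\lambda_{\min}(E)$. If in addition $\det\sigma\ge0$, then $\sigma:E\le0$.
\item[(c)] If $\det\sigma\le0$, then $Q\in\gamma\,\partial\rho(\sigma)$.
\item[(d)] If $|a|\le1$ and $P_{11}=1$, then $\sigma\in\K$, $\sigma:E=0$ and $2a\le\tr P$.
\end{itemize}
\end{lemma}

\textbf{Proof.}
(a) For $\rho\ge1$ we have $P=aI$, and for $\rho\le1$ we have $\|P\|\le|a|+1-\rho$. Moreover $|a|\le\rho$, with strict inequality if $\det\sigma<0$.

(b) By (a), $E\ge0$, which settles the case $\sigma\le0$. If $\sigma\ge0$, then $\sigma:P=a^2+(1-a)a=a$, so $\sigma:E=0$. If $\lambda_1>0>\lambda_2$, then $S=\diag(1,-1)$ in the principal axes, so $E=\diag(E_1,E_2)$ with $0\le E_1\le E_2$. Hence $\sigma:E\le aE_1\le E_1$.

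(c) In the principal axes $S_0=\diag(1,-1)$ belongs to $\partial\rho(\sigma)$, and $Q=\rho S_0+(1-\rho)_+S$. The set $\partial\rho(\sigma)$ is convex and $\rho+(1-\rho)_+=\gamma$.

(d) If $\rho\ge1$, then $a=1$ and $P=I$. Otherwise $1=a+(1-\rho)S_{11}$ forces $a=\rho$ and $S_{11}=1$. Thus $\sigma\ge0$, $\sigma:E=0$ as in (b), and $\tr S\ge0$. \qed\\

We will use standard facts on weak convergence, see \cite{Mu99}. Suppose that divergence free fields $\sigma_j$ and compatible fields $P_j$ converge weakly$^*$ in $L^\infty_\loc$. On a ball, $P_j=\eps{U_j}$. By Korn's inequality the $U_j$, corrected by infinitesimal rigid motions, are bounded in $W^{1,4}$ and converge uniformly. A subsequence of $(\sigma_j,P_j)$ generates a Young measure $(\nu_x)$. We denote $\nu_x$-averages by $\langle\cdot\rangle$ and the barycenter, which is the value of the weak limit at $x$, by $(\bar\sigma,\bar P)$. The div-curl lemma gives
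\begin{equation}\label{eq:divcurl}
\langle\det\sigma\rangle=\det\bar\sigma,\qquad\langle\sigma:P\rangle=\bar\sigma:\bar P\qquad\text{for almost every }x.
\end{equation}
The determinant is also weakly continuous if $\div\sigma_j$ is merely bounded in $L^2$.

\section{Stresses above the threshold}\label{sec:solid}
Small oscillation implies regularity near any state with $\rho>1$. Minimality is not needed, because the optimality conditions are monotone at such a state up to a null Lagrangian.

\begin{lemma}[Regularity near overstressed states]\label{lem:eps}
Let $\bar\sigma$ be a constant matrix with $\bar\rho=\rho(\bar\sigma)\ge1+\delta$, where $\delta>0$.
\begin{itemize}
\item[(a)] There is $\epsilon=\epsilon(\delta)>0$ with the following property. If $\sigma$ is stationary in $B_r$ and $\int_{B_r}|\sigma-\bar\sigma|^2\le\epsilon^2\bar\rho^2|B_r|$, then $1+\delta/2\le\rho(\sigma)\le2\bar\rho$ in $B_{r/2}$.
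\item[(b)] If stationary stresses $\sigma_j$ converge weakly to $\bar\sigma$ in $L^2(B_{4r})$, then $\rho(\sigma_j)\ge1+\delta/2$ in $B_r$ for large $j$.
\end{itemize}
\end{lemma}

\textbf{Proof.}
\emph{Step 1: a Caccioppoli inequality.} Put $\tau=\sigma-\bar\sigma=\cof\nabla^2\psi$ and $Y=(1-\rho)_+S$. Then $|Y|\le2|\tau|$, and $\tau+Y=P-\cof\sigma-\bar\sigma$ is compatible. Choose the sign for which $\bar\rho=\rho_\pm(\bar\sigma)$. Then $\bar\rho-\rho\le\rho_\pm(\tau)$. Since also $1-\rho\le(\bar\rho-\rho)/\bar\rho$, we get
\[
Y:\tau\ge-(1-\rho)_+(\bar\rho-\rho)\ge-\rho_\pm(\tau)^2/\bar\rho ,
\]
and therefore
\[
(\tau+Y):\tau\ge(1-1/\bar\rho)|\tau|^2\mp(2/\bar\rho)\det\tau .
\]
For a cutoff function $\eta$ we have $\int(\tau+Y):\cof\nabla^2(\eta^4\psi)=0$ and $\int\tau:\nabla^2(\eta^4\psi)=0$. We expand both identities, use $\tau:\nabla^2\psi=2\det\tau$ and apply the Cauchy--Schwarz inequality. This yields
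\begin{equation}\label{eq:cacc}
\int_{B_s}|\nabla^2\psi|^2\le C(\delta)\int_{B_{2s}}s^{-2}|\nabla\psi|^2+s^{-4}\psi^2 .
\end{equation}
In the situation of (b), this and Rellich's theorem give $\sigma_j\to\bar\sigma$ in $L^2(B_{2r})$. So (b) follows from (a).

\emph{Step 2: decay.} Let $(\sigma)_s$ be the mean of $\sigma$ on $B_s$ and let $X(s)^2$ be the mean of $|\sigma-(\sigma)_s|^2$ there. We claim that there are $\vartheta\in(0,\frac14)$ and $\epsilon_0>0$, depending on $\delta$, such that
\begin{equation}\label{eq:decay}
\rho((\sigma)_s)\ge1+\delta/2\ \text{ and }\ X(s)\le\epsilon_0\,\rho((\sigma)_s)\quad\Longrightarrow\quad X(\vartheta s)\le\tfrac12X(s).
\end{equation}
Suppose that for a given $\vartheta$ no $\epsilon_0$ works. Take counterexamples $\sigma_j$ with $s=1$, $\rho_j=\rho((\sigma_j)_1)$, $X_j=X_j(1)>0$ and $X_j/\rho_j\to0$. Write $\sigma_j-(\sigma_j)_1=X_j\cof\nabla^2\psi_j$. We may assume that $\psi_j\to\psi$ weakly in $H^2(B_1)$ and strongly in $H^1(B_1)$. Compatibility of $P$ reads
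\begin{equation}\label{eq:biharm}
\Delta^2\phi=-\div\div\cof Y .
\end{equation}
By Chebyshev's inequality, $\|Y_j\|_{L^1}\le\sqrt2\,|\{\rho(\sigma_j)<1\}|\le C(\delta)X_j^2/\rho_j^2=o(X_j)$. Hence $\psi$ is biharmonic. Let $q$ be its second order Taylor polynomial at $0$. For large $j$ the matrix $(\sigma_j)_1+X_j\cof\nabla^2q$ has $\rho\ge1+\delta/4$, so \eqref{eq:cacc} applies to $\psi_j-q$. Interior estimates for $\psi$ give $\limsup X_j(\vartheta)/X_j\le C(\delta)\vartheta$. This is a contradiction for small $\vartheta$.

\emph{Step 3: iteration.} Under the hypothesis of (a), apply \eqref{eq:decay} to the balls of radius $\vartheta^nr/2$ around a point of $B_{r/2}$. Consecutive means differ by at most $X(s)/\vartheta$. For small $\epsilon$, induction shows that all means stay within $C(\delta)\epsilon\bar\rho$ of $\bar\sigma$ and that the hypotheses of \eqref{eq:decay} persist. At Lebesgue points we obtain $|\sigma-\bar\sigma|\le C(\delta)\epsilon\bar\rho$, which implies (a). \qed\\

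Let $\Sol$ be the open set of points near which the essential infimum of $\rho(\sigma)$ exceeds $1$. In $\Sol$ the Airy function is biharmonic by \eqref{eq:biharm}, so $\sigma$ is analytic there. By Lemma~\ref{lem:eps}(a), $\rho(\sigma)\le1$ almost everywhere outside $\Sol$.

\begin{lemma}[Local boundedness]\label{lem:bound}
If $\sigma$ is stationary in $B_r(y)$ and $y$ is a Lebesgue point, then $|\sigma(y)|\le C(1+r^{-1}\|\sigma\|_{L^2(B_r(y))})$ with a universal constant $C$.
\end{lemma}

\textbf{Proof.}
Compare $\phi$ on $B_s(y)$ with the biharmonic function that has the same Dirichlet data. Since $|Y|\le\sqrt2$ in \eqref{eq:biharm}, this gives $X(\vartheta s)\le C\vartheta X(s)+C/\vartheta$ for $\vartheta\in(0,1)$. By iteration, $X(s)\le X_*:=C(1+X(r))$ for all $s\le r$. Let $T=\max\{2,X_*/\epsilon(1),\rho((\sigma)_r)\}$. If $\rho(\sigma(y))>T$, then $\rho((\sigma)_s)=T$ for some $s\le r$. Lemma~\ref{lem:eps}(a) with $\delta=1$ then gives $\rho(\sigma(y))\le2T$. \qed\\

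From now on we may use that locally $\phi\in W^{2,\infty}$ and $P=\eps{U}$ with $U\in W^{1,4}$. In particular $U$ is continuous and almost everywhere differentiable.

\section{A maximum principle for the mean stress}\label{sec:max}
By Lemma~\ref{lem:alg}(a) the field $P$ satisfies
\begin{equation}\label{eq:alt}
\|P\|\le1\quad\text{or}\quad P\in\R I\qquad\text{at almost every point.}
\end{equation}
Put $p=\frac12\tr P$. Since $\|P\|=|p|+\|P-pI\|$, condition \eqref{eq:alt} implies
\begin{equation}\label{eq:belt}
\|P-pI\|\le(t-p)_+/t\qquad\text{for every }t>1 .
\end{equation}

\begin{lemma}[Subharmonicity]\label{lem:sub}
If a compatible field $P$ satisfies \eqref{eq:alt}, then $(p-1)_+$ is subharmonic. In particular, $(a-1)_+$ and $(-a-1)_+$ are subharmonic for every stationary stress.
\end{lemma}

\textbf{Proof.}
Fix $t>1$ and put $v=t-p$. By \eqref{eq:belt}, $P-pI=vN$ with a trace free field $N$ such that $\|N\|\le1/t$ and $N=0$ where $v\le0$. As $\cof(tI-P)=v(I+N)$, we have $\div\div(v(I+N))=0$.

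Let $B$ be a ball compactly contained in the domain. On $L^2(B)$ consider the operator $T_Nw=\Delta^{-1}\div\div(1_BwN)$, defined by the Fourier transform. On trace free fields $\Delta^{-1}\div\div$ acts by
\[
\hat N\mapsto\hat N_{11}\cos2\varphi+\hat N_{12}\sin2\varphi ,
\]
where $\varphi$ is the angle of the frequency. Since $\|N\|^2=N_{11}^2+N_{12}^2$, the norm of $T_N$ is at most $1/t<1$. The function $H=v+T_Nv$ is harmonic in $B$. Let $N_j$ be mollifications of $N$ and put $v_j=(1+T_{N_j})^{-1}H$. Then
\[
v_j-v=(1+T_{N_j})^{-1}(T_N-T_{N_j})v\to0\quad\text{in }L^2(B).
\]
Moreover $v_j$ solves the elliptic equation $\div\div(v_j(I+N_j))=0$, which has smooth coefficients. So $v_j$ is smooth, and Kato's inequality gives $\div\div((v_j)_-(I+N_j))\ge0$. Because $v_-N=0$, the limit of this inequality is $\Delta v_-\ge0$. Finally let $t\downarrow1$. For stationary pairs, $(\pm p-1)_+=(\pm a-1)_+$ by Lemma~\ref{lem:alg}(a). \qed

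\begin{lemma}[Stresses with values in $\K$]\label{lem:K}\mbox{}
\begin{itemize}
\item[(a)] If a compactly supported probability measure on $\K$ satisfies $\langle\det\sigma\rangle=\det\bar\sigma$, then $\bar\sigma\in\K$.
\item[(b)] A bounded divergence free field $\sigma:\R^2\to\K$ is positive semidefinite or constant.
\end{itemize}
\end{lemma}

\textbf{Proof.}
(a) Let $\tau$ be a matrix with $\tr\tau=1$ and $\det\tau\le0$, so that $\rho_-(\tau)\ge1$. Every $\sigma\in\K$ satisfies
\[
4\det(\sigma-\tau)=(1-a)^2-\rho_-(\sigma-\tau)^2\le0 ,
\]
because either $a=1$ or $\rho_-(\sigma)\le a\le1$. Hence $\det(\bar\sigma-\tau)\le0$. If $\bar\sigma\notin\K$, then $\tr\bar\sigma<1$ and $\lambda_2(\bar\sigma)<0$. In the principal axes, the choice $\tau=\bar\sigma+\diag(1-\tr\bar\sigma-\epsilon,\epsilon)$ with small $\epsilon>0$ then gives a contradiction.

(b) The field $P'=\diag(2\sigma_{22}-1,\,1-2\sigma_{11})$ is the strain of $(2\partial_1\phi-x_1,\,x_2-2\partial_2\phi)$. It satisfies \eqref{eq:alt}, and $(\frac12\tr P'-1)_+=2(\sigma_{11})_-$. By Lemma~\ref{lem:sub} this function is subharmonic. It is bounded on $\R^2$, hence constant. If the constant is positive, then $a=1$, so $\sigma_{11}$ and $\sigma_{22}$ are constant. By equilibrium $\sigma_{12}$ is constant as well. If the constant is zero for every choice of axes, then $\sigma\ge0$. \qed

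\section{Separation of definite and indefinite stresses}\label{sec:sep}
Where $|a|\le1$, the map $W(x)=x-U(x)$ has the positive semidefinite strain $E$. A single point of definite stress forces this map to be rigid on a set across whose boundary no force is transmitted.

\begin{lemma}[Propagation of definite stress]\label{lem:definite}
Let $(\sigma,P)$ be stationary with $|a|\le1$ in a convex open set $\Omega$. Let $x_0$ be a Lebesgue point at which $\sigma$ is positive definite. Then $U$ can be chosen such that $Z=\{W=0\}$ is a convex neighborhood of $x_0$. The field $1_Z\sigma$ takes values in $\K$ and is divergence free in $\Omega$.
\end{lemma}

\textbf{Proof.}
\emph{Step 1: a comparison inequality.} The field $M=\cof E\ge0$ has the same eigenvalues as $E$, and $\div\div M=0$. With $L=\{\det\sigma<0\}$, Lemma~\ref{lem:alg}(b) reads
\begin{equation}\label{eq:super}
M:\nabla^2\phi\le\lambda_{\min}(M)\,1_L .
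\end{equation}
Let $\Sigma$ be the support of $M$, and suppose that $\overline{B_1}\subset\Omega$. If $\psi\in W^{2,\infty}(B_1)$ is positive on $\Sigma\cap\partial B_1$, then
\begin{equation}\label{eq:touch}
\int_{B_1}\psi_-\,M:\nabla^2\psi=\int_{B_1\cap\{\psi<0\}}M\nabla\psi\cdot\nabla\psi\ge0 .
\end{equation}
To see this, test $\div\div M=0$ with $\eta\psi_-^2$, where $\eta\in C_c^\infty(B_1)$ equals $1$ near the compact set $\Sigma\cap\overline{B_1}\cap\{\psi\le0\}$.

\emph{Step 2: $E$ vanishes near $x_0$.} Choose $\beta>0$ with $\sigma(x_0)\ge3\beta I$, and let $\epsilon>0$. After translation and magnification we may assume that $x_0=0$, that $|L\cap B_1|<\epsilon^2$, and that $|\phi-q|\le\epsilon$ on $B_1$ for a quadratic polynomial $q$ with $\nabla^2q\ge3\beta I$.

Take positive functions $g_j\in C^\infty(\overline{B_1})$ with $g_j\to1_L$ in $L^2(B_1)$. By \cite{CaNiSp84} there are convex $w_j\in C^\infty(\overline{B_1})$ with $\det\nabla^2w_j=g_j^2$ and zero boundary values. Alexandrov's estimate \cite{Gu01} gives $|w_j|\le C\|g_j\|_{L^2}\le C\epsilon$ for large $j$. By the inequality of arithmetic and geometric means,
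\[
M:\nabla^2w_j\ge2g_j\sqrt{\det M}\ge\lambda_{\min}(M)\,g_j .
\]
Put $\psi_j=\phi-q-w_j+\beta(|x|^2-\frac12)$. If $\epsilon$ is small, then $\psi_j>0$ on $\partial B_1$ and $\psi_j\le-\beta/8$ on $B_{1/2}$. By \eqref{eq:super},
\[
M:\nabla^2\psi_j\le\lambda_{\min}(M)(1_L-g_j)-\beta\tr M .
\]
Now \eqref{eq:touch} yields $\beta^2\int_{B_{1/2}}\tr M\le C\|1_L-g_j\|_{L^1(B_1)}\to0$. So $E=0$ in $B_{1/2}$.

After adding an infinitesimal rigid motion to $U$, the map $W$ vanishes near $x_0$. It is continuous, and it is monotone because $E\ge0$. Hence
\[
Z=\{z\in\Omega : W(x)\cdot(x-z)\ge0\text{ for all }x\in\Omega\},
\]
which is convex. In the interior of $Z$ we have $P=I$, so $\sigma\in\K$ by Lemma~\ref{lem:alg}(d). Every point of $\partial Z\cap\Omega$ lies in $\Sigma$, since otherwise $W$ would be rigid, and therefore zero, near that point.

\emph{Step 3: blow-ups on $\partial Z$ are convex.} At almost every point of $\partial Z\cap\Omega$ the curve $\partial Z$ has a tangent and the restriction of the Lipschitz map $\nabla\phi$ to it is differentiable. Take such a point as the origin. Arrange that $Z\subset\{x_2\le0\}$, $\phi(0)=0$ and $\nabla\phi(0)=0$. Put $\phi_r=r^{-2}\phi(r\,\cdot)$ and $W_r=r^{-1}W(r\,\cdot)$.

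The sets $Z/r$ exhaust the open lower half-plane as $r\to0$. In particular the $W_r$ vanish on a fixed ball, so Korn's inequality bounds them in $W^{1,4}_\loc$. Along a sequence, $\phi_r\to\phi_0$ in $C^1_\loc(\R^2)$ and $W_r\to W_0$ locally uniformly. Furthermore
\[
\nabla\phi_0(x_1,0)=x_1\omega ,
\]
where $\omega\in\R^2$ is the tangential derivative of $\nabla\phi$ at the origin.

The map $W_0$ is monotone and vanishes on the lower half-plane. Thus $W_0(x)\cdot(x-z)\ge0$ whenever $z_2<0$, and letting $z_1\to\pm\infty$ shows that its first component is zero. The nonnegative functions $E_{11}(r\,\cdot)$ therefore tend to zero in $L^1_\loc$. By Lemma~\ref{lem:alg}(d), \eqref{eq:divcurl} and Lemma~\ref{lem:K}(a), the field $\sigma_0=\cof\nabla^2\phi_0$ takes values in $\K$.

Suppose that $\sigma_0$ is not positive semidefinite. By Lemma~\ref{lem:K}(b) it is constant, necessarily with $\rho>1$. By Lemma~\ref{lem:eps}(b) the origin lies in $\Sol$. Near the origin $E=(1-a)I$ is then analytic and vanishes on an open set, which contradicts $0\in\Sigma$. Hence $\phi_0$ is convex on $\R^2$.

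\emph{Step 4: $\partial Z$ is traction free.} Suppose that $\omega_1>0$, and put $q=\frac14\omega_1x_1^2+x_2^2-bx_2$. Since $\phi_0(x_1,0)=\frac12\omega_1x_1^2$, for large $b$ we have $\phi_0-q\ge\frac14\omega_1x_1^2+x_2$ on the closed upper half of $B_1$. In particular $\phi_0-q\ge2c_0$ on the closed upper half circle for some $c_0>0$.

Let $r$ be a small element of the sequence, and let $M$ and $\Sigma$ now refer to the rescaled solution. Then $\Sigma\cap\overline{B_1}\subset\{x_2\ge-o(1)\}$. So $\psi=\phi_r-q-c_0$ is positive on $\Sigma\cap\partial B_1$, while $\psi(0)<0$. By \eqref{eq:super},
\[
M:\nabla^2\psi\le M_{22}-\tfrac12\omega_1M_{11}-2M_{22}\le-\min\{\tfrac12\omega_1,1\}\tr M .
\]
By \eqref{eq:touch}, $M=0$ near the origin, which again contradicts $0\in\Sigma$.

Thus $\omega_1\le0$, and convexity gives $\omega_1=0$. A convex function on $\R^2$ that is constant on one line is constant on each parallel line. So $\phi_0$ does not depend on $x_1$, and $\omega=0$. We have shown that $\nabla\phi$ is locally constant on $\partial Z\cap\Omega$. Near each point of this curve, extend $\nabla\phi|_Z$ by that constant. The extension is Lipschitz with gradient $1_Z\nabla^2\phi$. Hence $\div(1_Z\sigma)=0$. \qed\\

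The next lemma turns closeness of displacements into an exact sign condition on the stress. Its hypothesis is stable under weak convergence.

\begin{lemma}[Sign of the determinant]\label{lem:sign}
Let $(\sigma,\eps{U})$ be stationary near $\overline{B_r}$, and let $\delta>0$. Suppose that $|U-\ell|\le\delta r/10$ on $\overline{B_r}$ for an affine map $\ell$ with $\|\eps{\ell}\|\le1-\delta$. Then $\det\sigma\le0$ in $B_{r/4}$.
\end{lemma}

\textbf{Proof.}
For $x,y\in\overline{B_r}$ with $|x-y|>r/5$ the hypothesis gives
\begin{equation}\label{eq:far}
(U(x)-U(y))\cdot(x-y)\le(1-\delta)|x-y|^2+\tfrac15\delta r|x-y|<|x-y|^2 .
\end{equation}
Identify $\R^2$ with $\mathbb C$, so that $\operatorname{Re}U_z=p$ and $|U_{\bar z}|=\|P-pI\|$. Let $y\in B_{r/2}$ and $\operatorname{Re}\zeta>1$, and put $f(z)=U(z)-U(y)-\zeta(z-y)$. By \eqref{eq:belt}, $|f_{\bar z}|\le|f_z|/\operatorname{Re}\zeta$. By Sto\"\i low's factorization \cite{AsIwMa09}, such a map is a holomorphic function composed with an orientation preserving homeomorphism. It therefore obeys the argument principle.

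By \eqref{eq:far}, $f(z)/(z-y)$ has negative real part on $\partial B_r$. So $f$ has winding number one, and $y$ is its only zero in $B_r$. As $\zeta$ was arbitrary, all difference quotients of $U$ in $B_{r/2}$ have real part at most $1$. This means $P\le I$. The same argument applies to $-U$, so $|a|\le1$ in $B_{r/2}$.

If the claim fails, then after a change of sign $\sigma$ is positive definite at a Lebesgue point $x_0\in B_{r/4}$. Apply Lemma~\ref{lem:definite} with $\Omega=B_{r/2}$. For $x\in Z$ we have $(U(x)-U(x_0))\cdot(x-x_0)=|x-x_0|^2$, and this expression is not affected by infinitesimal rigid motions. By \eqref{eq:far}, $|x-x_0|\le r/5$. So $1_Z\sigma$ is divergence free with compact support in $\Omega$, and its integral vanishes. But its trace is nonnegative and not identically zero, which is a contradiction. \qed

\section{Laminates with principal stresses of opposite sign}\label{sec:shear}
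Let $\sigma$ be divergence free with $|\sigma|\le\Lambda$. We call $Q$ a \emph{dual field} for $\sigma$ if it is compatible and $Q=\gamma S$ with $S\in\partial\rho(\sigma)$. By Lemma~\ref{lem:alg}(c), a stationary stress with $\det\sigma\le0$ has a dual field. In this section $S$ stands for $Q/\gamma$, and constants depend only on $\Lambda$. We set
\[
d(x,y)=\tfrac12(\gamma(x)-\gamma(y))^2+\rho(\sigma(x))-S(y):\sigma(x)\ge0,\qquad
d_h(x)=\int_{-1}^1d(x,x+sh)\,ds .
\]
For $h\in\R^2$ we write $\partial_h=h\cdot\nabla$, and we use the average
\[
f^h(x)=\tfrac12\int_{-1}^1(1-|s|)^2f(x+sh)\,ds ,
\]
whose weight has total mass $\frac13$. Its derivatives are
\begin{equation}\label{eq:avg}
\begin{aligned}
\partial_hf^h(x)&=\int_{-1}^1\operatorname{sign}(s)(1-|s|)\,(f(x+sh)-f(x))\,ds,\\
\partial_h^2f^h(x)&=\int_{-1}^1(f(x+sh)-f(x))\,ds .
\end{aligned}
\end{equation}

\begin{lemma}[Difference quotient estimate]\label{lem:dq}
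Let $Q$ be a dual field for $\sigma$ in $B_{4r}$, let $|h|\le r$ and let $0\le\eta\in C_c^\infty(B_{2r})$. Then
\begin{equation}\label{eq:dq}
\int\eta\,d_h\le C|h|\int|\nabla\eta|\sqrt{d_h}+\int N_h:\nabla^2\eta,\qquad
N_h=(Q^hh\cdot h)\,\sigma+\tfrac12(\gamma^2)^h\,h\otimes h .
\end{equation}
Moreover, for $0<t\le r$,
\begin{equation}\label{eq:H1}
\int_{B_r}d_h\le C|h|^2,\qquad\int_{B_r}\int_{B_t(x)}d(x,y)\,dy\,dx\le Ct^4,\qquad
\int_{B_r}|\nabla\gamma|^2+|\div\sigma^\pm|^2\le C .
\end{equation}
\end{lemma}

\textbf{Proof.}
Unprimed quantities are evaluated at $x$ and primed ones at $y$. Let $\xi_i$ be orthonormal eigenvectors of $\sigma$ and let $s_i=\operatorname{sign}\lambda_i$. Since $\|S'\|\le1$,
\[
\rho-S':\sigma=\sum_i|\lambda_i|(1-s_iS'\xi_i\cdot\xi_i)\ge\tfrac12\sum_i|\lambda_i|\,|S'\xi_i-s_i\xi_i|^2 .
\]
Consequently
\begin{equation}\label{eq:twopoint}
|(S'-S)\sigma|^2+|(Q'-Q)\sigma|^2\le C\,d(x,y).
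\end{equation}
Next, $\rho(\gamma-\gamma')\ge\gamma(\gamma-\gamma')$, because either $\rho=\gamma$ or $\rho<\gamma=1\le\gamma'$. Hence
\[
\sigma:(Q-Q')=\rho(\gamma-\gamma')+\gamma'(\rho-S':\sigma)\ge d(x,y)+\tfrac12(\gamma^2-\gamma'^2).
\]
With \eqref{eq:avg} this gives
\begin{equation}\label{eq:dh}
d_h\le-\sigma:\partial_h^2Q^h+\tfrac12\partial_h^2(\gamma^2)^h .
\end{equation}
Every smooth strain $e$ satisfies $\partial_h^2e=2\eps{(\partial_he)h}-\nabla^2(eh\cdot h)$. Apply this to mollifications of $Q^h$, integrate by parts using $\div\sigma=0$, and pass to the limit. The result is
\[
-\int\eta\,\sigma:\partial_h^2Q^h=2\int\sigma\nabla\eta\cdot(\partial_hQ^h)h+\int(Q^hh\cdot h)\,\sigma:\nabla^2\eta .
\]
By \eqref{eq:avg} and \eqref{eq:twopoint}, $|(\partial_hQ^h)\sigma|\le C\sqrt{d_h}$. Together with \eqref{eq:dh} this proves \eqref{eq:dq}.

Let $\eta$ be the square of a standard cutoff function. Since $|N_h|\le C|h|^2$, Young's inequality gives the first bound in \eqref{eq:H1}. The second follows in polar coordinates. For the mollifications $\gamma_t$ and $S_t$ at scale $t$, \eqref{eq:twopoint} gives
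\[
|\nabla\gamma_t(x)|^2+\sum_i|(\partial_iS_t)(x)\,\sigma(x)|^2\le Ct^{-4}\int_{B_t(x)}d(x,y)\,dy .
\]
Now $\div(S_t\sigma)=\sum_i(\partial_iS_t)\sigma e_i$, and $S_t\sigma\to\sigma^++\sigma^-$ as $t\to0$. Since $\div\sigma^+=\div\sigma^-$, the third bound follows. \qed

\begin{theorem}[Regularity of the lamination angle]\label{thm:angle}
Let $\sigma$ be stationary in $D$. On $L=\{\det\sigma<0\}$ let $\alpha$ be the angle of the tensile principal direction. Let $\mathcal O$ be the largest open set on which $\det\sigma\le0$. Then almost every point of $L$ lies in $\mathcal O$, and $\nabla\gamma,\ \div\sigma^\pm\in L^2_\loc(\mathcal O)$. If $\overline{B_{4r}}\subset\mathcal O$ and $0<t\le r$, then
\[
\int_{L\cap B_r}\int_{L\cap B_t(x)}\theta(x)\sin^2(\alpha(x)-\alpha(y))\,dy\,dx\le Ct^4 ,
\]
where $C$ depends only on $\|\sigma\|_{L^\infty(B_{4r})}$. In particular, $e^{2i\alpha}\in H^1_\loc$ on every open set on which $\det\sigma<0$ and $\theta$ is bounded away from zero.
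\end{theorem}

\textbf{Proof.}
Points of $L\cap\Sol$ lie in $\mathcal O$ by continuity. At almost every other point of $L$, the map $U$ is differentiable and $\|\eps{U}\|<1$ by Lemma~\ref{lem:alg}(a). So Lemma~\ref{lem:sign} applies on a small ball around that point. For $x,y\in L$ we have $S(y):\sigma(x)=\rho(\sigma(x))\cos2(\alpha(x)-\alpha(y))$, and hence
\[
d(x,y)\ge2\theta(x)\sin^2(\alpha(x)-\alpha(y))=\tfrac12\theta(x)\,|e^{2i\alpha(x)}-e^{2i\alpha(y)}|^2 .
\]
The remaining statements follow from \eqref{eq:H1}, the last one by mollification as for $\gamma$. \qed

\section{Classification, continuity and compactness}\label{sec:main}
We first determine all bounded solutions in the plane.

\begin{theorem}[Liouville theorem]\label{thm:liouville}
A bounded divergence free stress $\sigma$ in $\R^2$ is stationary if and only if it is of one of the following types:
\begin{itemize}
\item[(i)] $\sigma$ is constant;
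\item[(ii)] $\rho(\sigma)\le1$, and either $\sigma\ge0$ throughout or $\sigma\le0$ throughout;
\item[(iii)] in suitable orthonormal axes, $\sigma=\diag(s_1(x_2),-s_2(x_1))$ with $s_1,s_2\ge0$ and $s_1+s_2\le1$.
\end{itemize}
Each of these fields minimizes $\int F$ with respect to compactly supported divergence free perturbations.
\end{theorem}

\textbf{Proof.}
\emph{Step 1: sufficiency and minimality.} Constants are stationary. For (ii) take $P=\pm I$, and for (iii) take $P=\diag(1,-1)+2\cof\sigma$. With the convex increasing function $f(t)=2t+(t-1)_+^2$ we have, for both signs,
\begin{equation}\label{eq:poly}
F(\tau)\ge f(\rho_\pm(\tau))+2(k\mp1)\det\tau,\qquad\text{with equality if }\pm\det\tau\ge0 .
\end{equation}
In each of the three cases equality holds on the values of $\sigma$ for one choice of sign. On these values the convex function $f\circ\rho_\pm$ coincides with one of its affine minorants. In case (ii) this is $2\tr\tau$ or $-2\tr\tau$, and in case (iii) it is $2(\tau_{11}-\tau_{22})$. Affine functions and the determinant are null Lagrangians, so $\sigma$ is a minimizer.

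\emph{Step 2: reduction to $\det\sigma\le0$.} Let $\sigma$ be stationary. By Lemma~\ref{lem:sub} the bounded functions $(\pm a-1)_+$ are constant. If one of them is positive, then $\Delta\phi=a$ is constant. In that case $\sigma$ is bounded and harmonic, hence constant. So we may assume $|a|\le1$.

Suppose that $\det\sigma>0$ on a set of positive measure. After a change of sign, Lemma~\ref{lem:definite} applies with $\Omega=\R^2$. By Lemma~\ref{lem:K}(b) the field $1_Z\sigma$ is positive semidefinite or constant. Since it is positive definite at $x_0$, its Airy function is convex in both cases. If $Z\ne\R^2$, this convex function is affine on a half-plane. Its Hessian is then singular everywhere, which is impossible. So $Z=\R^2$, and $\sigma$ is of type (ii). From now on let $\det\sigma\le0$.

\emph{Step 3: the directions at infinity.} We need the following fact.
\begin{itemize}
\item[$(*)$] A bounded divergence free field $\tau\ge0$ in $\R^2$ with $\det\tau=0$ has the form $s(x)\,t\otimes t$ with a constant unit vector $t$.
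\end{itemize}
Indeed, its Airy function is convex, and the image of its gradient is a null set by the area formula. This image is contained in the domain of the convex conjugate and contains the interior of that domain. The domain is convex, so it lies in a line, which proves $(*)$.

Letting $r\to\infty$ in \eqref{eq:H1}, we get $\nabla\gamma,\ \div\sigma^\pm\in L^2(\R^2)$, and $d_h\in L^1(\R^2)$ for every dual field. For $r_j\to\infty$ put $\sigma_j=\sigma(r_j\,\cdot)$ and $\gamma_j=\gamma(r_j\,\cdot)$. Then $\nabla\gamma_j$ and $\div\sigma_j^\pm$ are bounded in $L^2$ and concentrate at the origin, so they tend weakly to zero. Along a subsequence, $\gamma_j$ converges in $L^2_\loc$ to a constant $\bar\gamma$, and $\sigma_j^\pm$ converges weakly$^*$ to a divergence free field $\tau^\pm\ge0$.

Since $\det\sigma_j^\pm=0$, the div-curl lemma gives $\det\tau^\pm=0$. Let $t_\pm$ be directions given by $(*)$, and let $n_\pm$ be unit normals to them. The nonnegative functions $\sigma_j^\pm n_\pm\cdot n_\pm$ tend weakly to zero. Therefore
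\begin{equation}\label{eq:align}
\sigma_j^\pm-(\sigma_j^\pm t_\pm\cdot t_\pm)\,t_\pm\otimes t_\pm\to0\quad\text{in }L^2_\loc .
\end{equation}

\emph{Step 4: $d_h$ vanishes in two directions.} Fix $h$ and any dual field $Q$. By \eqref{eq:align}, along a further subsequence the rescalings of $(Q^hh\cdot h)\sigma^\pm$ converge weakly$^*$ to $g_\pm\,t_\pm\otimes t_\pm$ with bounded functions $g_\pm$. The rescalings of $(\gamma^2)^h$ converge to a constant.

Let $0\le\eta\in C_c^\infty(\R^2)$ equal $1$ near the origin, and use $\eta(\cdot/r_j)$ in \eqref{eq:dq}. The gradients of these functions have constant $L^2$ norm, and their supports move to infinity. As $d_h\in L^1$, the first term on the right tends to zero. We obtain
\begin{equation}\label{eq:defect}
\int_{\R^2}d_h\le\int g_+\,\partial_{t_+}^2\eta-\int g_-\,\partial_{t_-}^2\eta .
\end{equation}
By \eqref{eq:twopoint} and $Q\sigma^\pm=\pm\gamma\sigma^\pm$, the fields $(Q^h\mp\frac13\gamma I)\sigma^\pm$ belong to $L^2(\R^2)$. Their rescalings thus tend to zero in $L^2$. If $h$ is parallel to $t_+$, this and \eqref{eq:align} give
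\[
g_+\,t_+\otimes t_+=\tfrac13\bar\gamma|h|^2\tau^+ .
\]
This field is divergence free, so the first integral on the right of \eqref{eq:defect} vanishes. Likewise the second vanishes if $h$ is parallel to $t_-$.

In either case the right hand side of \eqref{eq:defect} is at most $C|h|^2\int|\partial_t^2\eta|$ for a single direction $t$. The same is true for every $h$ if $t_+$ and $t_-$ are parallel. Compressing $\eta$ in the direction normal to $t$ makes this bound arbitrarily small. We conclude that there are two independent directions $t_1,t_2$ such that $d_h=0$ for every $h$ parallel to one of them and for every dual field.

\emph{Step 5: a constant dual field.} If $d(x,y)=0$, then $Q(y)\in\gamma(x)\,\partial\rho(\sigma(x))$. So $d_h=0$ implies that the average $3Q^h$ is again a dual field. The set of dual fields is bounded, convex and weakly$^*$ closed. Take $h=Tt_1$ and let $T\to\infty$. Since $|\partial_{t_1}Q^h|\le C/T$, we obtain a dual field that is constant in direction $t_1$. Repeating the construction with this field and $t_2$ gives a constant dual field $Q_0$.

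It follows that $\gamma=\max\{\|Q_0\|,1\}$ is constant. The ranges of $\sigma^+$ and $\sigma^-$ lie in the eigenspaces of $Q_0$ for $\gamma$ and $-\gamma$. If one of these eigenspaces is $\R^2$, then $(*)$ applies to $\sigma$ or $-\sigma$. Otherwise they are orthogonal and at most one dimensional. In all cases $\sigma=\diag(s_1,-s_2)$ in fixed axes with $s_1,s_2\ge0$. Equilibrium gives $s_1=s_1(x_2)$ and $s_2=s_2(x_1)$. If $\gamma=1$, this is type (iii). If $\gamma>1$, then $s_1(x_2)+s_2(x_1)=\gamma$, so $\sigma$ is constant. \qed\\

To use this theorem at small scales, we have to know that limits of solutions are solutions.

\begin{lemma}[Weak closure]\label{lem:closure}
If stationary pairs $(\sigma_j,P_j)$ converge weakly in $L^2_\loc(D)$, then their limit is stationary.
\end{lemma}

\textbf{Proof.}
By Lemma~\ref{lem:bound} the sequence is bounded in $L^\infty_\loc$. The nonnegative subharmonic functions $(\pm a_j-1)_+$ are then bounded in $H^1_\loc$. Pass to a subsequence along which they converge strongly and which generates a Young measure $(\nu_x)$. For almost every $x$, the measure $\nu_x$ is supported in $\Gamma$, it satisfies \eqref{eq:divcurl}, and $(\pm a-1)_+$ are constant on its support. We must show that $(\bar\sigma,\bar P)\in\Gamma$.

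\emph{Case 1: $a$ is constant on the support.} Then
\[
\langle|\sigma-\bar\sigma|^2\rangle=\langle\rho_+(\sigma-\bar\sigma)^2\rangle-2\langle\det(\sigma-\bar\sigma)\rangle=0 .
\]
So $\sigma=\bar\sigma$ on the support, and the claim follows because $\{P:(\bar\sigma,P)\in\Gamma\}$ is convex. Outside this case we have $|a|\le1$ and $\|P\|\le1$ on the support.

\emph{Case 2: $\|\bar P\|=1$.} After a rotation and a change of sign, $\bar P=\diag(1,\bar P_{22})$. Then $P_{11}=1$ on the support. By Lemma~\ref{lem:alg}(d), $\sigma\in\K$ on the support. The same lemma, \eqref{eq:divcurl} and Lemma~\ref{lem:K}(a) give
\[
\bar\sigma\in\K,\qquad\bar\sigma_{22}(1-\bar P_{22})=0,\qquad2\tr\bar\sigma\le1+\bar P_{22}.
\]
If $\bar P_{22}=1$, then $(\bar\sigma,\bar P)\in\K\times\{I\}\subset\Gamma$. Otherwise $\tr\bar\sigma<1$, so $\bar\sigma=\diag(s,0)$ with $s\ge0$ and $2s-1\le\bar P_{22}<1$. Such a pair also belongs to $\Gamma$.

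\emph{Case 3: $\|\bar P\|<1$.} We may assume that the uniform limit of the $U_j$ is differentiable at $x$ with strain $\bar P$. Then Lemma~\ref{lem:sign} applies on a fixed ball around $x$ for all large $j$. Countably many of the resulting smaller balls cover all such points. So for almost all of them $\det\sigma\le0$ on the support of $\nu_x$, and $\det\bar\sigma\le0$.

The convex function $G=\frac12f\circ\rho$ has the subdifferential $\gamma\,\partial\rho$. By Lemma~\ref{lem:alg}(c), $G(\tau)\ge G(\sigma)+Q:(\tau-\sigma)$ on the support, for every matrix $\tau$. Averaging with the help of \eqref{eq:divcurl} gives
\[
G(\tau)\ge\langle G\rangle+\bar Q:(\tau-\bar\sigma),\qquad\bar Q=\bar P-2\cof\bar\sigma .
\]
Together with Jensen's inequality this yields
\begin{equation}\label{eq:minty}
\langle G\rangle=G(\bar\sigma),\qquad\bar Q\in\partial G(\bar\sigma).
\end{equation}
If $\det\bar\sigma<0$, then $\partial G(\bar\sigma)$ is a single point. By Lemma~\ref{lem:alg}(c) it is the value of $Q$ prescribed by $\Gamma$. If $\bar\sigma=0$, the claim follows from $\|\bar P\|\le1$. Finally, $\bar\sigma$ cannot have rank one, because a unit vector $\xi$ in its range would satisfy $|\bar P\xi|=|\bar Q\xi|\ge1$. \qed\\

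The main regularity result now follows by a blow-up argument.

\begin{theorem}[Continuity of the excess stress]\label{thm:cont}
For every $\Lambda>0$ there is a modulus of continuity $\varpi_\Lambda$ with the following property. If $\sigma$ is stationary in $B_{2r}$ and $\|\sigma\|_{L^2(B_{2r})}\le\Lambda r$, then $|\sigma|\le C(1+\Lambda)$ in $B_r$, and $\gamma$ and $w=(\gamma-1)\sigma$ have representatives with
\[
|\gamma(x)-\gamma(y)|+|w(x)-w(y)|\le\varpi_\Lambda(|x-y|/r)\qquad\text{for all }x,y\in B_r .
\]
The set $\{\gamma>1\}$ is open, and $\sigma$ is analytic on it.
\end{theorem}

\textbf{Proof.}
Let $r=1$. By Lemma~\ref{lem:bound}, $|\sigma|\le C(1+\Lambda)$ in $B_{3/2}$. We use the analytic representative in $\Sol$, and we set $\gamma=1$ and $w=0$ elsewhere. We claim that for every $\delta>0$ there is $r_0=r_0(\delta,\Lambda)\in(0,\frac12)$ such that
\begin{equation}\label{eq:ball}
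y\in B_1,\quad\gamma(y)\ge1+\delta\quad\Longrightarrow\quad B_{r_0}(y)\subset\Sol .
\end{equation}
Otherwise there are solutions $\sigma_j$ and points $y_j$ with $\gamma_j(y_j)\ge1+\delta$ whose distance $r_j>0$ to the complement of $\Sol_j$ tends to zero. By Lemma~\ref{lem:closure}, a subsequence of $\sigma_j(y_j+r_j\,\cdot)$ converges weakly$^*$ to a bounded stationary stress in $\R^2$. In $B_1$ the rescaled stresses are biharmonic, so they converge locally uniformly there. The limit thus satisfies $\rho>1$ near the origin. By Theorem~\ref{thm:liouville} it is constant. Lemma~\ref{lem:eps}(b) now gives $B_{2r_j}(y_j)\subset\Sol_j$ for large $j$, contrary to the definition of $r_j$. This proves \eqref{eq:ball}.

Let $x,y\in B_1$ with $|x-y|\le r_0/2$. If $\gamma\ge1+\delta$ at one of the two points, then \eqref{eq:ball} and the interior estimate for biharmonic functions give $|\sigma(x)-\sigma(y)|\le C(1+\Lambda)|x-y|/r_0$. If not, then $\gamma-1\le\delta$ and $|w|\le C(1+\Lambda)\delta$ at both points. As $\delta$ was arbitrary, the theorem follows. \qed

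\begin{theorem}[Compactness of stationary designs]\label{thm:compact}
Let stationary stresses $\sigma_j$ converge weakly to $\sigma$ in $L^2_\loc(D)$. Then $\sigma$ is stationary and $\gamma_j\to\gamma$ locally uniformly. Moreover $\sigma_j^\pm$, $\theta_j$ and $F(\sigma_j)$ converge weakly$^*$ in $L^\infty_\loc(D)$ to $\sigma^\pm$, $\theta$ and $F(\sigma)$.
\end{theorem}

\textbf{Proof.}
It suffices to argue along subsequences. Since $|P_j|\le C(1+|\sigma_j|)$, Lemma~\ref{lem:closure} shows that $\sigma$ is stationary. By Theorem~\ref{thm:cont} we may assume that $\gamma_j$ converges locally uniformly. Then $\max\{\rho,1\}$ is constant on the support of almost every $\nu_x$.

We claim that on this support $\det\sigma$ has one sign and the sets $\partial\rho(\sigma)$ have a common element $S_0$. We go through the cases of the proof of Lemma~\ref{lem:closure}. In Case~1 there is nothing to prove. In Case~2 we have $\sigma\in\K$ on the support. If $\rho>1$ there, then $a=1$ and we are in Case~1. Otherwise $\sigma\ge0$, and we take $S_0=I$. In Case~3, \eqref{eq:minty} implies $\bar Q\in\partial G(\sigma)$ on the support, and we take $S_0=\bar Q/\max\{\|\bar Q\|,1\}$.

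It follows that $\rho(\sigma)=S_0:\sigma$ and $\sigma^\pm=\frac12(S_0\sigma\pm\sigma)$ are linear on the convex hull of the support. Hence $\max\{\rho,1\}$ is constant on this hull. The theorem now follows from \eqref{eq:divcurl} and the identities
\[
\theta=\rho+1-\gamma,\qquad F=2\rho+(\gamma-1)^2-2|\det\sigma|+2k\det\sigma .
\]
\qed

\section{Interfaces and periodic microstructures}\label{sec:cons}
A \emph{blow-up} of $\sigma$ at $x_0$ is a weak$^*$ limit of $\sigma(x_0+r_j\,\cdot)$ with $r_j\to0$. We call $x_0$ an \emph{interface point} with unit tangent $t$ if $\theta(x_0+r\,\cdot)$ converges in $L^1_\loc$, as $r\to0$, to a function $\theta_0$ that takes two different constant values on the two sides of the line $\R t$.

\begin{corollary}[Blow-ups and sharp interfaces]
Let $\sigma$ be stationary in $D$. Blow-ups exist at every $x_0\in D$, and each is of type (i), (ii) or (iii). At an interface point, $\gamma(x_0)=1$ and every blow-up has the form $\bar\sigma\pm\theta_0\,t\otimes t$ with a constant matrix $\bar\sigma$. If the blow-up is indefinite on one side, then $t$ is a principal direction on both sides.
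\end{corollary}

\textbf{Proof.}
The first statement follows from Lemma~\ref{lem:bound} and Theorems~\ref{thm:liouville} and~\ref{thm:compact}. If $\gamma(x_0)>1$, then $\theta=1$ near $x_0$, so $x_0$ is not an interface point. At an interface point a blow-up $\sigma_0$ has density $\theta_0$ by Theorem~\ref{thm:compact}, so it is not constant. If it is of type (ii), then $\pm\sigma_0-\theta_0\,t\otimes t$ is bounded, divergence free and trace free for one choice of sign, and hence constant. If it is of type (iii), then $s_1(x_2)+s_2(x_1)$ takes exactly two values. So one summand is constant, and the other jumps across a line parallel to its own layers. \qed

\begin{corollary}[Periodic stationary designs are optimal]
A stationary stress in $\R^2$ that is periodic with respect to a lattice minimizes the mean of $F$ among all periodic divergence free fields with the same mean $\bar\sigma$. Its mean cost is $F(\bar\sigma)$.
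\end{corollary}

\textbf{Proof.}
The field is bounded by Lemma~\ref{lem:bound}, so Theorem~\ref{thm:liouville} applies. Step~1 of its proof provides a null Lagrangian below $F$ that agrees with $F$ on the values of $\sigma$ and at $\bar\sigma$. \qed

\begin{remark}[Sharpness]
The functions $s_1,s_2$ in type (iii) need only be measurable, and these fields are minimizers for their own surface loads. Their strain is $\diag(1,-1)+(1+k)\cof\sigma$. So no interior theorem that is independent of the loads can give continuity of $\sigma$, $\theta$, $m$ or the strain. In particular, the hypothesis $u\in W^{2,\infty}$ of \cite{GeRu15} fails for some piecewise constant loads on a square.
\end{remark}

\begin{remark}[Weights in a posteriori estimates]
Let $\tilde\theta_h$ be the elementwise mean of $\theta$ on a mesh of size $h$. The weight $\|\theta-\tilde\theta_h\|_{L^\infty}$ need not tend to zero. However, the derivative of the total cost with respect to the density is $1-\gamma^2$, and $\theta=1$ on the open set $\{\gamma>1\}$. By Theorem~\ref{thm:cont} the product $(\gamma^2-1)(\theta-\tilde\theta_h)$ tends to zero locally uniformly, also across interfaces. On the open sets in the last statement of Theorem~\ref{thm:angle}, elementwise means on convex elements approximate $e^{2i\alpha}$ to first order in $L^2_\loc$.
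\end{remark}

\section{Conclusion}
For planar compliance optimization with void, one load case and no volume forces, the first order optimality conditions alone restrict the interior structure of a design severely. The excess of the stress over the threshold of full density is continuous, stationarity survives weak limits, and every blow-up is a minimizer from an explicit list. Sharp interfaces do occur, but never above the threshold, and in the indefinite regime they follow a lamination direction.

The modulus of continuity comes from a compactness argument and is not explicit. We have not proved regularity of the boundary of $\{\gamma>1\}$, or regularity up to $\partial D$. The results concern exact solutions. Whether Theorem~\ref{thm:compact} extends to approximately stationary sequences, such as those produced by an adaptive finite element method, remains open.

\begin{thebibliography}{CaNiSp84}
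\bibitem[AcFu89]{AcFu89} E.~Acerbi, N.~Fusco: Local regularity for minimizers of non convex integrals. \emph{Ann. Scuola Norm. Sup. Pisa} 16 (1989).
\bibitem[Al02]{Al02} G.~Allaire: \emph{Shape Optimization by the Homogenization Method}. Springer, 2002.
\bibitem[AlAu99]{AlAu99} G.~Allaire, S.~Aubry: On optimal microstructures for a plane shape optimization problem. \emph{Struct. Optim.} 17 (1999).
\bibitem[ABFJ97]{AlBoFr97} G.~Allaire, E.~Bonnetier, G.~Francfort, F.~Jouve: Shape optimization by the homogenization method. \emph{Numer. Math.} 76 (1997).
\bibitem[AlKo93]{AlKo93} G.~Allaire, R.\,V.~Kohn: Optimal design for minimum weight and compliance in plane stress using extremal microstructures. \emph{Eur. J. Mech. A Solids} 12 (1993).
\bibitem[AIM09]{AsIwMa09} K.~Astala, T.~Iwaniec, G.~Martin: \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}. Princeton University Press, 2009.
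\bibitem[BeFr02]{BeFr02} A.~Bensoussan, J.~Frehse: \emph{Regularity Results for Nonlinear Elliptic Systems and Applications}. Springer, 2002.
\bibitem[CNS84]{CaNiSp84} L.~Caffarelli, L.~Nirenberg, J.~Spruck: The Dirichlet problem for nonlinear second-order elliptic equations I. Monge--Amp\`ere equation. \emph{Comm. Pure Appl. Math.} 37 (1984).
\bibitem[CaM\"u02]{CaMu02} C.~Carstensen, S.~M\"uller: Local stress regularity in scalar nonconvex variational problems. \emph{SIAM J. Math. Anal.} 34 (2002).
\bibitem[Ca15]{Ca15} J.~Casado-D\'\i az: Some smoothness results for the optimal design of a two-composite material which minimizes the energy. \emph{Calc. Var. Partial Differential Equations} 53 (2015).
\bibitem[ChEv86]{ChEv86} M.~Chipot, L.\,C.~Evans: Linearisation at infinity and Lipschitz estimates for certain problems in the calculus of variations. \emph{Proc. Roy. Soc. Edinburgh A} 102 (1986).
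\bibitem[CoFi14]{CoFi14} M.~Colombo, A.~Figalli: Regularity results for very degenerate elliptic equations. \emph{J. Math. Pures Appl.} 101 (2014).
\bibitem[CGLR15]{CoGeLe15} S.~Conti, B.~Geihe, M.~Lenz, M.~Rumpf: A posteriori modeling error estimates in the optimization of two-scale elastic composite materials. arXiv:1511.04329.
\bibitem[Ev86]{Ev86} L.\,C.~Evans: Quasiconvexity and partial regularity in the calculus of variations. \emph{Arch. Ration. Mech. Anal.} 95 (1986).
\bibitem[FaSz08]{FaSz08} D.~Faraco, L.~Sz\'ekelyhidi: Tartar's conjecture and localization of the quasiconvex hull in $\R^{2\times2}$. \emph{Acta Math.} 200 (2008).
\bibitem[FuSe00]{FuSe00} M.~Fuchs, G.~Seregin: \emph{Variational Methods for Problems from Plasticity Theory and for Generalized Newtonian Fluids}. Lecture Notes in Math. 1749, Springer, 2000.
\bibitem[GeRu15]{GeRu15} B.~Geihe, M.~Rumpf: A posteriori error estimates for sequential laminates in shape optimization. arXiv:1501.07461.
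\bibitem[GuTi24]{GuTi24} A.~Guerra, R.~Tione: Regularity and compactness for critical points of degenerate polyconvex energies. arXiv:2401.16315.
\bibitem[Gu01]{Gu01} C.\,E.~Guti\'errez: \emph{The Monge--Amp\`ere Equation}. Birkh\"auser, 2001.
\bibitem[KoSt86]{KoSt86} R.\,V.~Kohn, G.~Strang: Optimal design and relaxation of variational problems I--III. \emph{Comm. Pure Appl. Math.} 39 (1986).
\bibitem[M\"u99]{Mu99} S.~M\"uller: Variational models for microstructure and phase transitions. In: Lecture Notes in Math. 1713, Springer, 1999.
\bibitem[M\"u\v{S}v03]{MuSv03} S.~M\"uller, V.~\v{S}ver\'ak: Convex integration for Lipschitz mappings and counterexamples to regularity. \emph{Ann. of Math.} 157 (2003).
\bibitem[PaTr08]{PaTr08} O.~Pantz, K.~Trabelsi: A post-treatment of the homogenization method for shape optimization. \emph{SIAM J. Control Optim.} 47 (2008).
\bibitem[SaVe10]{SaVe10} F.~Santambrogio, V.~Vespri: Continuity in two dimensions for a very degenerate elliptic equation. \emph{Nonlinear Anal.} 73 (2010).
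\bibitem[SGSB20]{StGrSi20} F.\,C.~Stutz, J.\,P.~Groen, O.~Sigmund, J.\,A.~B{\ae}rentzen: Singularity aware de-homogenization for high-resolution topology optimized structures. \emph{Struct. Multidiscip. Optim.} 62 (2020).
\bibitem[Sz04]{Sz04} L.~Sz\'ekelyhidi: The regularity of critical points of polyconvex functionals. \emph{Arch. Ration. Mech. Anal.} 172 (2004).
\end{thebibliography}

\end{document}
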